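\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\biboptions{sort&compress}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tl}{\tau_{\rm o}}
\newcommand{\ttr}{\tau_{\rm tr}}
\newcommand{\lc}{\lambda_{\rm c}}
\newcommand{\Lc}{\Lambda_{\rm c}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}

\title{Competing Time Delays in Stochastic Synchronization: Exact Two-Node
Fluctuations and Bounds for Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider noisy linear synchronization with constant local and
transmission delays. For two nodes we obtain the steady-state scaling
function exactly, for every ratio of the delays. It shows that the optimal
coupling is unique when the local delay is non-zero, and it corrects the
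earlier asymptotics for long transmission delays. We then show that the
two-node solution controls connected undirected networks of any size. Such
a network, with heterogeneous gains and delays, synchronizes if each node
satisfies the two-node condition for its own gain and local delay and for
the largest transmission delay. For degree-normalized couplings and uniform
delays below this threshold, the degree-weighted width equals its
delay-free value times an explicit factor, plus a non-negative remainder.
We give a sharp size-independent bound on the remainder, attained by two
nodes.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Agents that coordinate through a network act on outdated information.
Signals take time to travel, and each agent takes time to respond. In a
noisy environment one would like to know which couplings keep the system
synchronized, and how large the remaining fluctuations are. For symmetric
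linear couplings with a single uniform delay both questions are settled.
The largest Laplacian eigenvalue fixes the threshold \cite{Saber,HuntPRL},
and the variance of each mode follows from the solution of K\"uchler and
Mensch \cite{Kuchler}; see also \cite{HuntPRE,Ghaedsharaf}.

Less is known when local and transmission delays compete. Hunt, Korniss,
and Szymanski \cite{HuntPLA} found the exact threshold for two nodes. For
the fluctuations they derived a scaling form and its behavior at the two
ends of the synchronizable interval, and they joined these by a heuristic
interpolation due to Hod \cite{Hod}. Their later study of networks
\cite{HuntPRE} relies on numerics for the fluctuations when both delays are
non-zero. For commensurate delays, the method of delay Lyapunov matrices
gives the variance through a boundary value problem whose dimension grows
with the denominator of the delay ratio \cite{Kharitonov,Jarlebring}. This
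reduction does not apply to irrational ratios.

For the stability of heterogeneous networks there are node-by-node
conditions on the gain $\lambda_i$ and the local delay $\tau_i$
\cite{Vinnicombe,Tian}. In continuous time they read
$\lambda_i\tau_i<\pi/4$ on undirected graphs without transmission delays,
and $\lambda_i\tau_i<1/2$ for arbitrary transmission delays. More general
frequency-domain criteria are developed in \cite{Munz,Lestas}. Sufficient
conditions for nonlinear interactions with both delays appeared recently in
\cite{Continelli}.

In this Letter we solve the two-node problem of Ref.~\cite{HuntPLA} exactly
and extend its conclusions to connected undirected networks. We first show
that its threshold is a sharp node-by-node criterion, which interpolates
between the constants $\pi/4$ and $1/2$ (Theorem~\ref{th:boundary}). We
then replace the approximate scaling function by an exact one, valid for
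all delay ratios (Theorem~\ref{th:exact}). Below the two-node threshold,
this function determines the degree-weighted width of every
degree-normalized network with uniform delays, up to an explicit additive
term that does not grow with the network (Theorem~\ref{th:width}). A weaker
size-independent estimate holds for general symmetric couplings with a
uniform local delay and heterogeneous symmetric transmission delays
(Theorem~\ref{th:general}).

\section{The Network Model and Its Synchronization Boundary}

Take a connected graph on $N\ge2$ nodes with weights $A_{ij}=A_{ji}\ge0$,
$A_{ii}=0$, and degrees $k_i=\sum_jA_{ij}$. The state variables obey
\begin{equation}
\partial_t h_i(t)=-\frac{\lambda_i}{k_i}\sum_jA_{ij}
\big[h_i(t-\tau_i)-h_j(t-\tau_i-\tau_{ij})\big]+\eta_i(t)\;,
\label{model}
\end{equation}
with $h_i(t)=0$ for $t\le0$. Here $\lambda_i>0$ are gains, $\tau_i\ge0$ are
local delays, and $\tau_{ij}\ge0$ are transmission delays. The noise has
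zero mean and
$\langle\eta_i(t)\eta_j(t')\rangle=2D\delta_{ij}\delta(t-t')$. The choice
$\lambda_i=k_i$ gives arbitrary symmetric couplings. The choice
$\lambda_i=\lambda$ gives the degree-normalized (locally weighted) networks
of Ref.~\cite{HuntPRE}.

The width is $w^2=N^{-1}\sum_i(h_i-\bar h)^2$, where $\bar h$ is the mean
of the $h_i$. The network is synchronizable if $\langle w^2(t)\rangle$ has
a finite limit as $t\to\infty$. Averages without a time argument denote
such limits, and a subscript $0$ refers to the same network with all delays
set to zero.

We call the parameters \emph{uniform} if $\lambda_i=\lambda$,
$\tau_i=\tl$, and $\tau_{ij}=\ttr$. As in Ref.~\cite{HuntPLA} we write
$\tau=\tl+\ttr$, $\gamma=\tl/\tau$, and $\Lambda=\lambda\tau$. For two
nodes with uniform parameters, $u=h_2-h_1$ satisfies
\begin{equation}
\partial_tu(t)=-\lambda u(t-\tl)-\lambda u(t-\tau)+\xi(t)\;,\qquad
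\langle\xi(t)\xi(t')\rangle=4D\delta(t-t')\;.
\label{twonode}
\end{equation}
The threshold found in Ref.~\cite{HuntPLA} for this equation can be written
as
\begin{equation}
\lc(\tl,\ttr)=\frac{\omega_0}{2\sin(\omega_0\tl)}\;,\qquad
\omega_0=\frac{\pi}{2\tl+\ttr}\;,
\label{threshold}
\end{equation}
with $\lc=\infty$ for $\tl=0$. The same function governs
Eq.~(\ref{model}).

\begin{theorem}\label{th:boundary}
Suppose that $\tau_{ij}+\tau_{ji}\le2\ttr$ on every link and that
\begin{equation}
\lambda_i<\lc(\tau_i,\ttr)\qquad\mbox{for every node }i\;.
\label{local}
\end{equation}
Then the network is synchronizable. On every bipartite graph with uniform
parameters, condition (\ref{local}) is also necessary.
\end{theorem}

The proof is given in \ref{app:boundary}. Since
$\tau_i\lc(\tau_i,\ttr)=x/(2\sin x)$ with $x=\pi\tau_i/(2\tau_i+\ttr)$, the
bound on $\lambda_i\tau_i$ decreases from $\pi/4$ to $1/2$ as $\ttr/\tau_i$
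grows from zero to infinity.

\section{Exact Scaling and Network Bounds in the Steady State}

In this section $\tau>0$. The two-node fluctuations have the scaling form
$\langle u^2\rangle=D\tau f(\gamma,\Lambda)$ for
$0<\Lambda<\Lc\equiv\tau\lc$ \cite{HuntPLA}. There, $f$ is expressed as a
double sum over the complex roots of a transcendental equation. We show in
\ref{app:steady} that these roots can be eliminated.

\begin{theorem}\label{th:exact}
For all $0\le\gamma\le1$ and $0<\Lambda<\Lc$,
\begin{equation}
f(\gamma,\Lambda)=\frac1\Lambda+\frac{8}{1+\gamma}\sum_{n=0}^\infty
\frac{1}{y_n\,[\,y_n-2\Lambda\sin(\gamma y_n)\,]}\;,\qquad
y_n=\frac{(2n+1)\pi}{1+\gamma}\;.
\label{exact}
\end{equation}
This function is strictly convex in $\Lambda$, and for $\gamma>0$ it has
exactly one minimum, at $\Lambda_{\min}(\gamma)$. As $\gamma\to0$,
\begin{equation}
\sqrt{2\gamma}\,\Lambda_{\min}(\gamma)\to1\;,\qquad
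f(\gamma,x/\gamma)\to\frac1{1-2x}\quad\mbox{for fixed }0<x<\tfrac12\;.
\label{limits}
\end{equation}
\end{theorem}

The $n=0$ term of Eq.~(\ref{exact}) is $c_1/(\Lc-\Lambda)$ with
$c_1=4/[\pi\sin(\gamma y_0)]$. At $\Lambda=0$ the series, with its
prefactor, equals $1+\gamma$. Hence the approximation of
Ref.~\cite{HuntPLA},
\begin{equation}
f\approx\frac1\Lambda+\frac{c_1}{\Lc-\Lambda}+1+\gamma-\frac{c_1}{\Lc}\;,
\label{approx}
\end{equation}
amounts to setting $\Lambda=0$ in every term with $n\ge1$.

For rational $\gamma$ the series can be summed. Write
$\gamma/(1+\gamma)=n_1/n_2$ with integers $n_1\ge0$ and $n_2\ge1$, and put
$\phi_j=(2j+1)\pi/(2n_2)$ and $s_j=\sin(2n_1\phi_j)$. Then
\begin{equation}
f=\frac1\Lambda+\frac1{n_2\Lambda}\sum_{j=0}^{n_2-1}
\frac{\cot[\phi_j-(1+\gamma)\Lambda s_j/n_2]-\cot\phi_j}{s_j}\;,
\label{rational}
\end{equation}
where terms with $s_j=0$ are defined by continuity. For $\gamma=1$ this is
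the known result $f=\Lambda^{-1}\cot(\pi/4-\Lambda)$ \cite{Kuchler}. For
$\gamma=1/2$, the main numerical example of Ref.~\cite{HuntPLA}, it gives
\[
f=\frac16-\frac1{3\Lambda}+\frac{4}{3\sqrt3\,\Lambda}
\cot\Big(\frac\pi6-\frac{\sqrt3\,\Lambda}{4}\Big)\;.
\]

We now return to networks. With degree-normalized couplings the modes are
orthogonal with respect to the weights $p_i=k_i/\sum_jk_j$. We therefore
use the degree-weighted width
\[
\tilde w^2=\sum_ip_i\Big(h_i-\sum_jp_jh_j\Big)^2\;,
\]
which coincides with $w^2$ when all degrees are equal.

\begin{theorem}\label{th:width}
Let the parameters be uniform, with $\lambda<\lc(\tl,\ttr)$, and set
\[
\Delta=\tau f(\gamma,\lambda\tau)-\frac1{\lambda(1+\lambda\ttr)}\;.
\]
On every connected weighted undirected graph,
\begin{equation}
0\;\le\;\langle\tilde w^2\rangle
-\frac{\langle\tilde w^2\rangle_0}{1+\lambda\ttr}
\;\le\;\frac{D\Delta}{2}\Big(1-\sum_ip_i^2\Big)\;.
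\label{sandwich}
\end{equation}
The upper bound is an equality for $N=2$. On every fixed graph it is
asymptotically an equality as $\lambda\to0$. If all degrees are equal, then
every pair of nodes also satisfies
\begin{equation}
0\;\le\;\langle(h_i-h_j)^2\rangle
-\frac{\langle(h_i-h_j)^2\rangle_0}{1+\lambda\ttr}\;\le\;D\Delta\;.
\label{pairs}
\end{equation}
\end{theorem}

The proof, also in \ref{app:steady}, compares each network mode with
Eq.~(\ref{twonode}) without solving for its variance.

For symmetric couplings with unequal degrees, or for link-dependent delays,
Eq.~(\ref{model}) generally does not separate into modes. A
size-independent estimate still holds (\ref{app:general}).

\begin{theorem}\label{th:general}
Let $\lambda_i=k_i\le\lambda<\lc(\tl,\ttr)$, $\tau_i=\tl$, and
$\tau_{ij}=\tau_{ji}\le\ttr$. There is a constant $c$, depending only on
$\lambda$, $\tl$, and $\ttr$, such that
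\begin{equation}
\frac{\langle w^2\rangle_0}{1+\lambda\ttr}-cD\;\le\;\langle w^2\rangle
\;\le\;\langle w^2\rangle_0+cD\;.
\label{general}
\end{equation}
\end{theorem}

\section{Discussion and Summary}

The roles of the two delays are easiest to see in the original variables.
Consider first two nodes with $\ttr/\tl\to\infty$ at fixed
$\lambda\tl<1/2$. Equation~(\ref{limits}) gives
\begin{equation}
\langle u^2\rangle\simeq\frac{D\ttr}{1-2\lambda\tl}\;.
\end{equation}
The approximation (\ref{approx}) gives instead the coefficient
$1-8/\pi^2+(8/\pi^2)/(1-2\lambda\tl)$ in front of $D\ttr$, which is about
$19\%$ too small as $\lambda\tl\to1/2$. The reason is that the pole of
every fixed term of Eq.~(\ref{exact}) approaches $\lambda\tl=1/2$, and the
first term carries only the fraction $8/\pi^2$ of the weight. For
$\ttr\gg\tl$ the optimal coupling is
$\lambda_{\min}\simeq1/\sqrt{2\tl\ttr}$. This corrects the value
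$\pi/(4\sqrt{\tl\ttr})$ obtained from the approximation in
Ref.~\cite{HuntPLA}.

In large networks the transmission delay can have the opposite effect. Fix
uniform parameters with $\lambda<\lc$, and take any sequence of graphs
whose delay-free width diverges. Theorem~\ref{th:width} implies
\begin{equation}
\frac{\langle\tilde w^2\rangle}{\langle\tilde w^2\rangle_0}\to
\frac1{1+\lambda\ttr}\;.
\end{equation}
Thus the transmission delay reduces the leading fluctuations by a factor
that depends neither on the graphs nor on the local delay. On a ring with
equal weights, for example,
$\langle w^2\rangle_0=D(N^2-1)/(6\lambda N)$, so that
$\langle w^2\rangle=DN/[6\lambda(1+\lambda\ttr)]+{\cal O}(1)$. Rings with
$\tau_{ij}=\ttr$ and with $\tau_{ij}=0$ show that neither coefficient of
$\langle w^2\rangle_0$ in Eq.~(\ref{general}) can be improved. For a single
delay, the first-order correction to the width was already known to be
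independent of the network structure \cite{HuntExt}.
Equation~(\ref{sandwich}) is a non-perturbative counterpart of that
observation for two delays.

In summary, the two-node system is exactly solvable, and it is extremal
among undirected networks in the sense of Theorems~\ref{th:boundary} and
\ref{th:width}. Some questions remain. Particular networks can synchronize
beyond condition (\ref{local}), and our width estimates do not cover that
range. We have not determined the best constant in
Theorem~\ref{th:general}, and we have proved uniqueness of the optimal
coupling only for two nodes.

\appendix

\section{Proof of the Synchronization Criterion}
\label{app:boundary}

We exclude imaginary characteristic roots by separating two convex sets in
the complex plane. This strategy comes from
Refs.~\cite{Vinnicombe,Munz,Lestas}. The ingredient that yields the sharp
threshold is the following choice of the separating line. We use the
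elementary inequality
\begin{equation}
\frac{\sin x}{x}\le\frac{\sin x_0}{x_0}\qquad
(0<x_0\le\pi/2,\ x\ge x_0)\;.
\label{sinc}
\end{equation}

\begin{lemma}\label{lem:line}
For every $\beta\ge0$ there is a $q\ge0$, equal to zero if $\beta\ge\pi/2$,
such that
\[
\sin(x-\beta)-q\cos x\le R(x)\equiv\frac{2x}{\pi}\cos\frac{\pi\beta}{2x}
\qquad\mbox{for all }x>\beta\;.
\]
\end{lemma}

\begin{proof}
If $\beta\ge\pi/2$, apply (\ref{sinc}) to the arguments $x-\beta$ and
$x_0=\pi(x-\beta)/(2x)$.

If $\beta<\pi/2$, take $q=(2/\pi)[\cos\beta-(\pi/2-\beta)\sin\beta]$. This
is positive because $\tan y>y$ on $(0,\pi/2)$. The function
$e(x)=R(x)-\sin(x-\beta)+q\cos x$ satisfies
\[
e(\pi/2)=e'(\pi/2)=0\;,\qquad e''+e=\big(1-x_1^4/x^4\big)R\;,
\]
where $x_1=\sqrt{\pi\beta/2}\in[\beta,\pi/2)$. For $x_1\le x\le3\pi/2$ it
follows that
\[
e(x)=\int_{\pi/2}^x\sin(x-y)\,(e''+e)(y)\,dy\ge0\;.
\]
On $[\beta,x_1]$ we have $e''+e\le0$, with $e(\beta)=q\cos\beta\ge0$ and
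$e(x_1)\ge0$. The maximum principle for $d^2/dx^2+1$ holds on intervals
shorter than $\pi$, so $e\ge0$ there too. Finally, the sinusoid
$\sin(x-\beta)-q\cos x$ is positive and increasing at $\pi/2$, so it
attains its global maximum in $(\pi/2,\pi)$. Since $R$ is increasing, the
inequality extends to $x>3\pi/2$.
\end{proof}

The characteristic matrix of Eq.~(\ref{model}) is
\[
G(s)=sI+{\rm diag}(\lambda_ie^{-s\tau_i})\,[I-P(s)]\;,\qquad
P_{ij}(s)=A_{ij}e^{-s\tau_{ij}}/k_i\;.
\]
Fix $\omega>0$, put $\beta=\omega\ttr/2$, and use the inner product
$(x,y)_k=\sum_ik_i\bar x_iy_i$. For any vector $v$ let
$z=[I-P(i\omega)]v$. Jensen's inequality and the symmetry of $A$ give
\begin{equation}
\|v-z\|_k=\|P(i\omega)v\|_k\le\|v\|_k\;.
\label{gain}
\end{equation}
Combining the two directions of each link, with
$\theta_{ij}=(\tau_{ij}+\tau_{ji})/2$, we also have
\[
(v,z)_k=\frac12\sum_{i,j}A_{ij}\Big[|v_i|^2+|v_j|^2-2e^{-i\omega\theta_{ij}}
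\re\big(e^{-i\omega(\tau_{ij}-\tau_{ji})/2}\bar v_iv_j\big)\Big]\;.
\]
If $\beta\le\pi/2$, then $|\sin(\beta-\omega\theta_{ij})|\le\sin\beta$ on
every link. Therefore
\begin{equation}
\im\big[e^{i\beta}(v,z)_k\big]\ge0\qquad(\beta\le\pi/2)\;.
\label{phase}
\end{equation}

Suppose now that $G(i\omega)v=0$ with $v\ne0$. Then $v_j=\zeta_jz_j$ with
$\zeta_j=i(\lambda_j/\omega)e^{-i\omega\tau_j}$. Hence $z\neq0$, and
$Z=(z,v)_k/\|z\|_k^2$ is a convex combination of the $\zeta_j$. With $q$
from Lemma~\ref{lem:line}, define the real-linear function
\[
F(\zeta)=\re\zeta+q\im(e^{i\beta}\bar\zeta)\;.
\]
Equation~(\ref{gain}) gives $\re Z\ge1/2$, so $F(Z)\ge1/2$ by
Eq.~(\ref{phase}). On the other hand, if $\tau_j>0$ and
$x=\omega\tau_j+\beta$, then
\[
F(\zeta_j)=\frac{\lambda_j}{\omega}\big[\sin(x-\beta)-q\cos x\big]
\le\frac{\lambda_j}{\omega}R(x)
=\frac{\lambda_j}{2\lc(\tau_j,\ttr)}<\frac12\;.
\]
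If $\tau_j=0$, then $F(\zeta_j)=-(\lambda_j/\omega)q\cos\beta\le0$. This is
a contradiction. Together with complex conjugation, it shows that $\det G$
has no imaginary zero other than $s=0$.

The matrix $G(0)$ has rank $N-1$, with right null vector
${\bf 1}=(1,\dots,1)^T$ and left null vector $\ell_i=k_i/\lambda_i$. The
zero of $\det G$ at $s=0$ is simple, because
\[
\ell^TG'(0){\bf 1}=\sum_ik_i/\lambda_i+\sum_{i,j}A_{ij}\tau_{ij}>0\;.
\]
Now multiply all delays, and $\ttr$, by $\rho\in[0,1]$. Condition
(\ref{local}) is preserved. For each $\rho$, the entire function
$s^{-1}\det G(s)$ has no zeros on the imaginary axis, and none with
$\re s\ge0$ and $|s|>2\max_i\lambda_i$. At $\rho=0$ it has none in the
right half-plane, since $G(0)$ is similar to a positive semidefinite
matrix. By the argument principle it has none at $\rho=1$.

Thus the only singularity of $G^{-1}$ in $\re s\ge0$ is a simple pole at
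the origin, and the columns of its residue are multiples of ${\bf 1}$. Let
$\Pi=I-{\bf 1}{\bf 1}^T/N$. Then $\Pi G^{-1}$ is analytic in the closed
half-plane and is ${\cal O}(1/|s|)$ there. By the Paley--Wiener theorem it
is the Laplace transform of a square-integrable response function. So
$\langle w^2(t)\rangle$ increases to
\begin{equation}
\langle w^2\rangle=\frac{2D}{N}\int_{-\infty}^\infty
\|\Pi G(i\omega)^{-1}\|_F^2\,\frac{d\omega}{2\pi}<\infty\;,
\label{parseval}
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm.

For necessity, take a bipartite graph with uniform parameters and $\tl>0$,
and let $\epsilon_i=\pm1$ on its two sides. Since $\sum_ik_i\epsilon_i=0$,
the variable $\sum_ik_i\epsilon_ih_i$ depends only on $\Pi h$. It obeys
Eq.~(\ref{twonode}) up to the noise intensity, with characteristic function
$g(s)=s+2\lambda e^{-sm}\cosh(sd)$, where
\begin{equation}
d=\ttr/2\;,\qquad m=\tl+d=\tau-d\;.
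\label{md}
\end{equation}
At $\lambda=\lc$ we have $g(i\omega_0)=0$. Any imaginary root $i\omega$ has
$\omega\ne0$ and $g'(i\omega)=1+\omega d\tan(\omega d)+i\omega m$. It is
therefore simple, and
$\re(ds/d\lambda)=m\omega^2/(\lambda|g'(i\omega)|^2)>0$. Roots thus cross
the axis only from left to right, so a root with $\re s\ge0$ exists for
every $\lambda\ge\lc$. The response function is then not square integrable,
and the width diverges. This proves Theorem~\ref{th:boundary}.

\section{Steady-State Fluctuations of a Single Mode}
\label{app:steady}

Let the parameters be uniform, with $\lambda<\lc$. The eigenvalues of
$P(0)$ are real, with $1=\mu_0>\mu_1\ge\dots\ge\mu_{N-1}\ge-1$. Each
non-uniform mode obeys
\begin{equation}
\partial_tx(t)=-\lambda x(t-\tl)+\lambda\mu\,x(t-\tau)+\xi(t)
\label{mode}
\end{equation}
with $\mu=\mu_l$, $l\ge1$. Let $W(\mu)$ be its steady-state variance when
$\langle\xi(t)\xi(t')\rangle=\delta(t-t')$. With $m$ and $d$ from
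Eq.~(\ref{md}), put
\[
a=\lambda(1-\mu)>0\;,\qquad b=\lambda(1+\mu)\ge0\;,\qquad
\omega_n=\frac{(2n+1)\pi}{2m}\;,
\]
\begin{equation}
S=\frac1m\sum_{n=0}^\infty
\frac1{\omega_n[\omega_n-2\lambda\sin(\omega_n\tl)]}\;.
\label{S}
\end{equation}

\begin{lemma}\label{lem:mode}
The quantity $\delta=W(\mu)-1/[2a(1+bd)]$ satisfies $0\le\delta\le S$, with
$\delta=S$ for $\mu=-1$. As $\lambda\to0$, both $\delta$ and $S$ tend to
$m/2$.
\end{lemma}

\begin{proof}
The characteristic function of Eq.~(\ref{mode}) is a factor of $\det G$ and
does not vanish at $s=0$. By \ref{app:boundary} it has no zeros in
$\re s\ge0$. Hence the response function $r$, with $r(0)=1$ and $r(t)=0$
for $t<0$, is square integrable on $(0,\infty)$, and so is $r'$. The
correlation function $C(t)=\int r(y)r(y+t)\,dy$ is even, and
$C(t)\le C(0)=W(\mu)$. Differentiation gives the standard relations
\cite{Kuchler,Kharitonov}
\begin{equation}
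\psi(t)\equiv-C'(t)=\lambda C(t-\tl)-\lambda\mu C(t-\tau)\quad(t>0)\;,
\qquad\psi(0+)=\tfrac12\;.
\label{corr}
\end{equation}
The last value is $-\int_0^\infty rr'\,dt$.

\emph{An integral equation on $(0,m)$.} For $0\le t\le d$ let
$\Phi(t)=\lambda C(t+\tl)-\lambda\mu C(\tau-t)$. Then $\Phi(0)=1/2$ and
$\Phi(d)=aC(m)$. By Eq.~(\ref{corr}) and the evenness of $C$,
\[
\Phi'(t)=-\lambda^2[C(t)-\mu C(t-2d)]-\lambda^2\mu[C(2d-t)-\mu C(t)]
=-ab\,C(t)\;.
\]
In particular,
\begin{equation}
aC(m)+ab\int_0^dC(t)\,dt=\tfrac12\;.
\label{linear}
\end{equation}
On $L^2(0,m)$, with inner product $(\cdot,\cdot)$, define two operators
with non-negative kernels,
\[
(T\varphi)(t)=\int_{|t-\tl|}^{\min(t+\tl,\,m)}\varphi(y)\,dy\;,\qquad
(H\varphi)(t)=\int_{\min(\tau-t,\,m)}^m\varphi(y)\,dy\;.
\]
For $\varphi=\psi$ these integrals are differences of values of $C$.
Substituting them and Eq.~(\ref{corr}), separately for $t\le d$ and
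$t\ge d$, gives
\begin{equation}
[(1-\lambda T+\lambda\mu H)\psi](t)=\Phi(\min(t,d))\;,\qquad0<t<m\;.
\label{integral}
\end{equation}

\emph{The case $\mu=-1$.} Let $K=T+H$. If $\varphi$ is extended to be odd
about $0$ and even about $m$, then
$(K\varphi)(t)=\int_{t-\tl}^{t+\tl}\varphi(y)\,dy$. Thus $K$ is diagonal in
the orthonormal basis $e_n(t)=\sqrt{2/m}\,\sin(\omega_nt)$, with
eigenvalues $\kappa_n=2\sin(\omega_n\tl)/\omega_n$. The inequality
$|\sin[(2n+1)y]|\le(2n+1)|\sin y|$ gives
\begin{equation}
|\kappa_n|\le\kappa_0=1/\lc\;.
\label{kappa}
\end{equation}
So $1-\lambda K$ is positive definite and invertible. Since
$(1,e_n)=\sqrt{2/m}/\omega_n$,
\begin{equation}
\big(1,(1-\lambda K)^{-1}1\big)=2S\;.
\label{resolvent}
\end{equation}
For $\mu=-1$ we have $b=0$, so $\Phi\equiv1/2$ and $C(m)=1/(2a)$.
Equation~(\ref{integral}) becomes $(1-\lambda K)\psi=1/2$. Hence
$\delta=C(0)-C(m)=(1,\psi)=S$.

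\emph{General $\mu$.} Multiply Eq.~(\ref{integral}) by $\psi=-C'$ and
integrate by parts. This gives
\begin{equation}
E\equiv\big(\psi,(1-\lambda T+\lambda\mu H)\psi\big)
=\tfrac12C(0)-aC(m)^2-ab\int_0^dC(t)^2\,dt\;.
\label{energy}
\end{equation}
(This quadratic form was suggested by the Gohberg--Semencul formula for
inverse Toeplitz operators \cite{Gohberg}, which is not needed for the
proof.) Let $\nu$ be the probability measure with mass $1/(1+bd)$ at $m$
and density $b/(1+bd)$ on $[0,d]$. Equation~(\ref{linear}) says that
\[
\bar C\equiv\int C\,d\nu=\frac1{2a(1+bd)}\;.
\]
Therefore $\delta=\int[C(0)-C]\,d\nu$, and $0\le\delta\le(1,|\psi|)$. By
Jensen's inequality,
\[
E=\tfrac12C(0)-a(1+bd)\int C^2d\nu
\le\tfrac12C(0)-a(1+bd)\bar C^2=\tfrac12\delta\;.
\]
On the other hand, $T$ and $H$ have non-negative kernels and $|\mu|\le1$.
Using the Cauchy--Schwarz inequality and Eq.~(\ref{resolvent}), we get
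\[
E\ge\big(|\psi|,(1-\lambda K)|\psi|\big)\ge\frac{(1,|\psi|)^2}{2S}
\ge\frac{\delta^2}{2S}\;.
\]
The two bounds on $E$ imply $\delta\le S$.

\emph{Weak coupling.} Equation~(\ref{corr}) gives
$|\psi-1/2|\le2\lambda\tau\sup_{(0,\tau)}|\psi|$ on $(0,\tau)$. As
$\lambda\to0$, therefore, $\psi\to1/2$ uniformly, while $\nu$ concentrates
at $m$. Hence $\delta\to m/2$. Also
$S\to m^{-1}\sum_n\omega_n^{-2}=m/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
Lemma~\ref{lem:mode} gives $\langle u^2\rangle=4DW(-1)=D/\lambda+4DS$. With
$y_n=\omega_n\tau$ this is Eq.~(\ref{exact}). By Eq.~(\ref{kappa}) the
series converges locally uniformly for complex $|\Lambda|<\Lc$, and each
term is positive and convex on $(0,\Lc)$. The term $1/\Lambda$ makes $f$
strictly convex. For $\gamma>0$, $f$ diverges at both endpoints, so it has
a unique minimum.

Put $\sigma_n=\sin(\gamma y_n)/(\gamma y_n)$, so that $|\sigma_n|\le1$ and
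$\sigma_n\to1$ as $\gamma\to0$. The summand in Eq.~(\ref{exact}) is
$y_n^{-2}(1-2\gamma\Lambda\sigma_n)^{-1}$. Dominated convergence and
$\sum_n[(2n+1)\pi]^{-2}=1/8$ give the second limit in Eq.~(\ref{limits}).
Similarly, at $\Lambda=c/\sqrt\gamma$ with fixed $c>0$,
\[
\frac1\gamma\frac{\partial f}{\partial\Lambda}
=-\frac1{c^2}+\frac{16}{1+\gamma}\sum_{n=0}^\infty
\frac{\sigma_n}{y_n^2(1-2c\sqrt\gamma\,\sigma_n)^2}\;\to\;2-\frac1{c^2}\;.
\]
The limit changes sign at $c=1/\sqrt2$, so convexity gives the first limit.
\end{proof}

To obtain Eq.~(\ref{rational}), note that the summand in Eq.~(\ref{exact})
is invariant under $n\to-1-n$. The sum is thus half the sum over all
integers. On the residue class $n\equiv j \pmod{n_2}$ we have
$\sin(\gamma y_n)=s_j$, and each class is summed by
\[
\sum_{n\in\mathbb Z}\frac1{(n+x)(n+y)}
=\pi\,\frac{\cot\pi y-\cot\pi x}{x-y}\;.
\]

\begin{proof}[Proof of Theorem~\ref{th:width}]
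Let $B=1+\lambda\ttr=1+(a+b)d$. Then
\[
\frac1{2a(1+bd)}=\frac1{2aB}+\frac{d}{2B(1+bd)}\;,\qquad
\frac\Delta4=S+\frac d{2B}\;.
\]
The delay-free variance is $W_0(\mu)=1/(2a)$, so Lemma~\ref{lem:mode} gives
\begin{equation}
0\le W(\mu)-W_0(\mu)/B\le\Delta/4\;.
\label{modebound}
\end{equation}
The upper bound is an equality for $\mu=-1$, the only non-uniform mode when
$N=2$. As $\lambda\to0$, both of its sides tend to $(m+d)/2=\tau/2$.

Choose real eigenvectors $\varphi_l$ of $P(0)$, orthonormal with respect to
the weights $p_i$, with $\varphi_0={\bf 1}$. The amplitudes
$x_l=\sum_ip_i\varphi_l(i)h_i$ satisfy $\tilde w^2=\sum_{l\ge1}x_l^2$. Each
obeys Eq.~(\ref{mode}) with noise intensity $2D\chi_l$, where
$\chi_l=\sum_ip_i^2\varphi_l(i)^2$. Hence
\[
\langle\tilde w^2\rangle=2D\sum_{l\ge1}\chi_lW(\mu_l)\;,
\]
and likewise without delays. Completeness gives
$\sum_l\varphi_l(i)^2=1/p_i$, so $\sum_{l\ge1}\chi_l=1-\sum_ip_i^2$.
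Summing Eq.~(\ref{modebound}) proves Eq.~(\ref{sandwich}) and the
statements about equality.

If all degrees are equal, the modal noises are uncorrelated. With the unit
vectors $\hat\varphi_l=\varphi_l/\sqrt N$,
\[
\langle(h_i-h_j)^2\rangle
=2D\sum_{l\ge1}[\hat\varphi_l(i)-\hat\varphi_l(j)]^2\,W(\mu_l)\;.
\]
For $i\ne j$ the squared differences sum to $2$, which proves
Eq.~(\ref{pairs}).
\end{proof}

\section{Width Bounds for General Symmetric Couplings}
\label{app:general}

Assume the hypotheses of Theorem~\ref{th:general}. Below, $c$ denotes
varying constants that depend only on $\lambda$, $\tl$, and $\ttr$. We
first show that, in the Euclidean operator norm,
\begin{equation}
\|G(i\omega)^{-1}\|\le c/|\omega|\;.
\label{uniform}
\end{equation}
It suffices to consider $\omega>0$. For a Euclidean unit vector $v$, in the
notation of \ref{app:boundary},
\[
v^*Gv=i\omega+e^{-i\omega\tl}(v,z)_k\;.
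\]
Put $\kappa=\|v\|_k^2\le\lambda$. By Eq.~(\ref{gain}),
$|(v,z)_k-\kappa|\le\kappa$. Since $\lambda<\lc$, we can choose
$\omega_*\in(0,\omega_0)$ with
$\varepsilon=1-2\lambda\sin(\omega_*\tl)/\omega_*>0$. For
$\omega\le\omega_*$ we have $\beta=\omega d\le\omega_*m<\pi/2$, and
Eq.~(\ref{phase}) gives
\[
|v^*Gv|\ge\im(e^{i\omega m}v^*Gv)\ge\omega\cos(\omega_*m)\;.
\]
For $\omega\ge\omega_*$, Eq.~(\ref{sinc}) gives
$|i\omega+\kappa e^{-i\omega\tl}|^2-\kappa^2\ge\varepsilon\omega^2$, so
\[
|v^*Gv|\ge|i\omega+\kappa e^{-i\omega\tl}|-\kappa
\ge\frac{\varepsilon\omega^2}{\omega+2\lambda}
\ge\frac{\varepsilon\omega_*}{\omega_*+2\lambda}\,\omega\;.
\]
As $\|Gv\|\ge|v^*Gv|$, this proves Eq.~(\ref{uniform}).

Here $G^T=G$, so $G(i\omega)=\Gamma(\omega)+i\omega M(\omega)$ with real
symmetric matrices $\Gamma$ and $M$. In terms of the Laplacian
$L={\rm diag}(k_i)-A$,
\[
\Gamma(0)=L\;,\qquad M(0)=I-\tl L+(A_{ij}\tau_{ij})\;.
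\]
For real $v$, the inequalities
$-(v_i-v_j)^2/4\le v_iv_j\le(v_i^2+v_j^2)/2$ imply
\begin{equation}
I-mL\le M(0)\le(1+\lambda\ttr)I\;.
\label{order}
\end{equation}
Bounding the norm of a symmetric matrix by its largest absolute row sum
gives
\begin{equation}
\|\Gamma(\omega)-L\|+\|M(\omega)-M(0)\|\le c\min(\omega^2,1)\;.
\label{taylor}
\end{equation}

Let $X=G^{-1}\Pi=(\Pi G^{-1})^T$, which is analytic in $\re s\ge0$. For a
matrix function $Y(\omega)$ write
\[
[Y]=\int_{-\infty}^\infty\tr\big(X(i\omega)^*\,Y(\omega)\,X(i\omega)\big)
\frac{d\omega}{2\pi}\;.
\]
By Eq.~(\ref{parseval}), $N\langle w^2\rangle=2D[I]$. Without delays,
$N\langle w^2\rangle_0=D\tr L^+$, where $L^+$ is the pseudoinverse.

The function $\Theta(s)=\tr(\Pi X(s))$ is analytic in $\re s\ge0$ and
equals $(N-1)/s+{\cal O}(|s|^{-2})$ at infinity. Since $LX(0)=\Pi$, we have
$\Theta(0)=\tr L^+$. On the imaginary axis
$\tr(X^*GX)=\overline{\Theta}$, so
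\[
[\Gamma]=\int\re\Theta(i\omega)\frac{d\omega}{2\pi}=\frac{N-1}2\;,\qquad
[M]=-\int\frac{\im\Theta(i\omega)}{\omega}\frac{d\omega}{2\pi}
=\frac{\tr L^+}2\;.
\]
The values follow from Cauchy's theorem, applied to
$\Theta(s)-(N-1)/(s+1)$ and to $[\Theta(s)-\Theta(0)/(s+1)]/s$. Both
functions are analytic in the closed right half-plane and
${\cal O}(|s|^{-2})$ there.

By Eqs.~(\ref{uniform}) and (\ref{taylor}), replacing $\Gamma$ by $L$, or
$M$ by $M(0)$, changes a bracket by at most
$cN\int\min(1,\omega^{-2})\,d\omega=4cN$. Equation~(\ref{order}) therefore
yields
\[
[I]\le[M(0)]+m[L]\le\tfrac12\tr L^++cN\;,
\]
\[
(1+\lambda\ttr)[I]\ge[M(0)]\ge\tfrac12\tr L^+-cN\;.
\]
Multiplying by $2D/N$ proves Theorem~\ref{th:general}.

\end{document}
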